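# How Many Eigenvalues of the Kernel Matrix Are Accurate? Sharp Thresholds for Smooth Radial Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many eigenvalues of a kernel matrix approximate their limits with vanishing relative error. The kernel is radial, with a spectral density that decays like $\exp(-|\xi|^\beta)$, and the $n$ points are drawn from a smooth convex body in $\mathbb R^d$. The answer has a phase transition at $\beta=1/2$. For $\beta<1/2$, the first $i$ eigenvalues are accurate if and only if $i=o(n)$. For $\beta>1/2$, they are accurate if and only if $i=o(n^{2d/(2d+2b-1)})$, where $b=\min(\beta,1)$, and we find the exact order of the logarithmic error beyond this index. The loss is caused by the boundary: on the torus the threshold is $n$ for every $\beta$. The bounds are fully relative and need no assumptions on eigengaps or eigenfunctions. On convex bodies they extend polynomially far beyond the range in which the sampled eigenfunctions are nearly orthonormal.

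**Keywords:** kernel matrix, eigenvalues, relative perturbation bounds, radial kernels, random sampling

## 1. Introduction

Let $l_i$ be the eigenvalues of a normalized kernel matrix and $\lambda_i$ those of the corresponding integral operator. For smooth kernels both sequences decay so quickly that an absolute error bound says little about most of their terms. Braun (2006) proved bounds that scale with $\lambda_i$, up to additive truncation terms, and raised the question of fully relative bounds. We study the natural sharp form of that question: *for which $i$ does $l_i/\lambda_i$ tend to one?*

The standard route to a relative bound is to show that the sample norm and the population norm nearly agree on the span of the leading eigenfunctions. For the kernels considered here, this agreement breaks down beyond $i=n^{d/(d+b)}$. We show that the eigenvalues stay accurate much longer, and we locate the index at which they stop being accurate.

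A heuristic explains the answer. The first $i$ eigenfunctions oscillate at frequencies up to $m=i^{1/d}$. Within distance $m^{b-1}$ of the boundary they resemble polynomials of degree $m^b$, whose oscillations accumulate at the edge. In a layer of depth $\delta\approx m^{b-1}(i/n)^2$ there are more oscillations than sample points, so the matrix effectively sees a smaller domain. Shrinking the domain by $\delta$ lowers $\log\lambda_i$ by about $m^b\delta=m^{2b-1}(i/n)^2$. The exponent $2b-1$ changes sign at $\beta=1/2$.

### Overview

The results are stated in Section 2 and proved in Sections 3–7. Examples, earlier work and remaining questions follow in Sections 8–10. The Appendix states the classical results that we use.

## 2. The Main Results

We give a deterministic perturbation bound, probabilistic estimates for the two sides of the phase transition, and a matching lower bound on the error.

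### 2.1 Preliminaries

Consider the kernel
$$k(x,y)=\int_{\mathbb R^d}e^{\mathrm i\xi\cdot(x-y)}S(|\xi|)\,d\xi,$$
where $S(|\cdot|)$ is integrable and $S=e^{-Q}$ with $Q\in C^1(0,\infty)$. We assume that, for some $\beta>0$,
$$0\le sQ'(s)\le C(1+s^\beta)\ \text{ for all } s,\qquad sQ'(s)\ge cs^\beta\ \text{ for large } s. \tag{1}$$

Let $\Omega\subset\mathbb R^d$ be compact, convex, and a union of closed balls of a fixed radius $r_0>0$. Intervals and convex bodies with $C^2$ boundary qualify. We place the origin at the center of one of these balls, so that $z\Omega+B(0,r_0\delta)\subset(z+\delta)\Omega$ for $z,\delta>0$. Let $\mu$ be a probability measure on $\Omega$ with a continuous, strictly positive density $p$.

Let $X_1,\dots,X_n$ be an i.i.d. sample from $\mu$, with empirical measure $\mu_n$. The eigenvalues of the matrix $[k(X_j,X_{j'})/n]$ are $l_1\ge l_2\ge\cdots$. Those of the integral operator on $L^2(\mu)$ are $\lambda_1\ge\lambda_2\ge\cdots$.

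In the *periodic setting*, $\Omega$ is replaced by $(\mathbb R/2\pi\mathbb Z)^d$, the integral defining $k$ is replaced by a sum over $\mathbb Z^d$, and $S(0)$ is finite. Statements refer to this setting only when we say so.

The reproducing kernel Hilbert space $H$ consists of the real functions $f=\int e^{\mathrm i\xi\cdot x}F(\xi)\,d\xi$ with $\|f\|_H^2=\int|F|^2/S<\infty$. For a finite measure $\nu$, let $\|f\|_\nu$ be the $L^2(\nu)$ norm and set
$$\lambda_i(\nu)=\max_{\dim\mathcal V=i}\ \min_{0\ne f\in\mathcal V}\ \|f\|_\nu^2/\|f\|_H^2 .$$
Then $\lambda_i=\lambda_i(\mu)$ and $l_i=\lambda_i(\mu_n)$. The eigenfunctions $\psi_j\in H$ belonging to $\nu$ are orthonormal in $L^2(\nu)$ and orthogonal in $H$, with $\|\psi_j\|_H^2=1/\lambda_j(\nu)$.

We write $\nu^z$ for the image of $\nu$ under $x\mapsto zx$, and $A_rf(x)$ for the average of $f$ over $B(x,r)$. For a large real number $m$, put
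$$b=\min(\beta,1),\qquad a=m^b,\qquad E=\begin{cases}m^\beta,&\beta\le1,\\ m\log m,&\beta>1.\end{cases}$$
The errors will be measured by
$$\gamma_i=i^{\,2+(2b-1)/d}\,n^{-2}.$$
Constants $c,C$ may depend on $k$, $\Omega$ and $p$. Dependence on $\varepsilon$ is marked by a subscript.

### 2.2 The Basic Perturbation Bound

**Theorem 1 (Basic Perturbation Bound)** *Fix $C_0>0$. There are $c,C>0$ such that the following holds for large $m$ and every probability measure $\nu$ on $2\Omega$ with $\lambda_i(\nu)\ge e^{-C_0E}$.*

*(a) If $1-c\le z\le1$, then $\lambda_i(\nu^z)\ge e^{-Ca(1-z)}\lambda_i(\nu)$.*

*(b) Let $r\le c/m$. Suppose that $\|A_rf\|_\nu^2\le\Theta\|f\|_{\nu'}^2$ for all $f$ with $\|f\|_H\le e^{C_0E}\|A_rf\|_\nu$. Then*
$$(1-Cr^2m^2)\,\lambda_i(\nu)\le\Theta\,\lambda_i(\nu').$$

In (b), only a local average of $f$ has to be controlled. This is possible even when gaps in the sample make the two norms of $f$ itself incomparable.

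### 2.3 Estimates I: Fast Spectral Decay

**Theorem 2 (Fast Decay)** *Let $\beta>1/2$ and $\varepsilon>0$. For large $n$, with probability at least $1-1/n$,*
$$|\log(l_i/\lambda_i)|\le\varepsilon+C_\varepsilon\gamma_i\qquad\text{for all } i\le c_\varepsilon n.$$
*For $\beta=1/2$, the same holds for all $i\le c_\varepsilon n/\log n$.*

### 2.4 Estimates II: Slow Spectral Decay or No Boundary

**Theorem 3 (Slow Decay or No Boundary)** *Let $\beta<1/2$, or consider the periodic setting with any $\beta>0$. Let $\varepsilon>0$. For large $n$, with probability at least $1-1/n$,*
$$|l_i-\lambda_i|\le\varepsilon\lambda_i\qquad\text{for all } i\le c_\varepsilon n.$$

### 2.5 Asymptotic Rates

**Theorem 4 (Lower Bound)** *Let $\beta>0$. There is $c>0$ such that, for every $\varepsilon>0$ and large $n$, with probability at least $1-1/n$,*
$$\frac1i\sum_{j\le i}\log_+\frac{\lambda_j}{l_j}\ \ge\ c\Big(\frac in+\gamma_i\Big)-\varepsilon\qquad\text{for all } i\le n.$$
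*In the periodic setting, the same holds without the term $\gamma_i$.*

Theorems 2–4 immediately give the thresholds.

**Corollary 5** *In each case of Table 1, and for every sequence $i=i(n)\le n$, we have $\max_{j\le i}|l_j/\lambda_j-1|\to0$ in probability if and only if $i=o(N_n)$.*

| Support | Spectral decay | $N_n$ |
|---|---|---|
| convex body | $0<\beta<1/2$ | $n$ |
| convex body | $1/2<\beta\le1$ | $n^{2d/(2d+2\beta-1)}$ |
| convex body | $\beta\ge1$ | $n^{2d/(2d+1)}$ |
| torus | $\beta>0$ | $n$ |

Table 1: The index at which relative accuracy ends.

For $\beta>1/2$ and $N_n\ll i\le cn$, the largest logarithmic error among the first $i$ eigenvalues is of exact order $\gamma_i$. At $\beta=1/2$ we locate the threshold only between $n/\log n$ and $n$.

The next statement shows that a direct comparison of the two norms cannot give these results. Let $\mathbf C_n^i=[\int\psi_j\psi_{j'}\,d\mu_n]_{j,j'\le i}-\mathbf I$ be Braun's relative error matrix, where the $\psi_j$ belong to $\mu$.

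**Proposition 6** *If $i/n^{d/(d+b)}\to\infty$, there are $f_n\in H$ such that $\|f_n\|_{\mu_n}^2+\lambda_{i+1}\|f_n\|_H^2=o_P(\|f_n\|_\mu^2)$. Moreover, $\|\mathbf C_n^i\|\ge1-o_P(1)$.*

### Overview of Sections 3–7

Section 3 is deterministic. Section 4 proves a sampling inequality for Poisson points, which is used in both Section 5 and Section 6. Section 7 obtains the lower bound from determinants. Throughout, $\varepsilon$ is small and $m,n$ are large. It suffices to prove the bounds with $C\varepsilon$ in place of $\varepsilon$.

## 3. The Basic Perturbation Bound

We begin with rough estimates for the eigenvalues.

**Lemma 7** *There are $C_0\ge c_0>0$ such that*
$$\lambda_i(\mu^z)\ge e^{-C_0E}\quad(i\le m^d,\ \tfrac12\le z\le2),\qquad\sum_{j>m^d}\lambda_j\le e^{-c_0E}.$$
*In the periodic setting this holds for $z=1$, with $E=m^\beta$ for every $\beta$.*

**Proof** Fix a cube $[0,h]^d\subset\Omega/2$ and a band-limited Schwartz function $\phi$ with $\phi\ge1$ on the cube. Consider
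$$f(x)=\phi(x)\sum_{0\le j_1,\dots,j_d\le m}c_j\prod_{l=1}^d\cos(\theta j_lx_l).$$
For $\beta\le1$, take $\theta=\pi/h$. Orthogonality gives $\max|c_j|\le C\|f\|_{\mu^z}$, and $\|f\|_H\le Cm^de^{Q(Cm)/2}\max|c_j|$.

For $\beta>1$, take $\theta=1/m$, so that $\|f\|_H\le Cm^d\max|c_j|$. The sum is a polynomial of degree at most $m$ in each variable $\cos(x_l/m)$, and these variables range over intervals of length at least $c/m^2$. Theorem A.1 gives $\max|c_j|\le e^{Cm\log m}\|f\|_{\mu^z}$. In both cases the first claim follows.

For any $\mathcal V\subset L^2(\mu)$ of dimension at most $m^d$, the tail sum is at most
$$\int S(|\xi|)\operatorname{dist}(e^{\mathrm i\xi\cdot x},\mathcal V)^2\,d\xi .$$
Take piecewise polynomials of degree less than $J=\lfloor ca\rfloor$ on cubes of side $a/m$. The distance is then at most $\min(1,(C|\xi|/m)^J)$. Splitting the integral at $|\xi|=c'm$ if $\beta\le1$, and at $|\xi|=m^{(1+1/\beta)/2}$ otherwise, gives the second claim.

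In the periodic setting, $\lambda_i$ is within constant factors of the $i$th largest value of $S(|\xi|)$, $\xi\in\mathbb Z^d$. ■

The next lemma locates the frequencies that carry the $H$-norm of the leading eigenfunctions.

**Lemma 8** *Under the hypothesis of Theorem 1, let $f\in\operatorname{span}(\psi_1,\dots,\psi_i)$ with $\|f\|_H=1$. The probability measure $\pi_f=(|F|^2/S)\,d\xi$ satisfies*
$$\int e^{\kappa|\xi|^\beta}d\pi_f\le e^{Ca},$$
*where $\kappa>0$ depends only on the kernel.*

**Proof** Write $f=\sum c_j\psi_j$, $g=\sum c_j\psi_j/\lambda_j(\nu)$ and $G(\xi)=\int e^{-\mathrm i\xi\cdot x}g\,d\nu$. Then
$$F=SG,\qquad\int S|G|^2=1,\qquad|G|^2\le\|g\|_\nu^2\le1/\lambda_i(\nu)\le e^{C_0E}. \tag{2}$$
Choose $\kappa$ with $\int Se^{2\kappa|\xi|^\beta}<\infty$. It suffices to prove $|G(\xi)|^2\le\exp(Ca+\kappa|\xi|^\beta)$. This follows from (2) if $\beta\le1$. It also follows if $\beta>1$ and $|\xi|\ge m^\theta$, where $\theta=(1+1/\beta)/2$.

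In the remaining case, let $P$ be the Taylor polynomial of $G$ at $0$ of degree less than $J=\lceil C'm\rceil$. For $C'$ large,
$$|G-P|\le e^{C_0E}(C|\xi|/J)^J\le1\qquad\text{on }|\xi|\le m^\theta.$$
With $R=m^{1/\beta}$ we have $\int_{B(0,R)}|G|^2\le1/S(R)\le e^{Cm}$. Theorem A.1 then gives $|P(\xi)|\le e^{Cm}(1+|\xi|/R)^J$. Since $|\xi|^\beta=m(|\xi|/R)^\beta$, the required bound follows. ■

**Proof (of Theorem 1)** Let $f$ and $g$ be as in Lemma 8.

(a) The function $f_z=f(\cdot/z)$ satisfies $\|f_z\|_{\nu^z}=\|f\|_\nu$. By (1), Jensen's inequality and Lemma 8,
$$\|f_z\|_H^2\le\int e^{Q(|\xi|/z)-Q(|\xi|)}d\pi_f\le\int e^{C(1-z)(1+|\xi|^\beta)}d\pi_f\le e^{Ca(1-z)}.$$
Now apply the max–min formula.

(b) The operator $A_r$ multiplies $F$ by a real function $\sigma$ with $\sigma(\xi)^2\ge1-r^2|\xi|^2$. Lemma 8 gives $\int|\xi|^2d\pi_f\le Ca^{2/\beta}\le Cm^2$. Hence $h=A_rf$ satisfies $\|h\|_H^2\ge1-Cr^2m^2\ge1/2$, and the functions $h$ span an $i$-dimensional space. Moreover,
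$$\int(A_rh)\,g\,d\nu=\int S\sigma^2|G|^2=\|h\|_H^2 .$$
By Cauchy–Schwarz and (2), $\|A_rh\|_\nu^2\ge(1-Cr^2m^2)\lambda_i(\nu)\|h\|_H^2$. Thus the hypothesis applies to $h$, and the max–min formula gives the claim. ■

From now on, $C_0$ and $c_0$ are the constants of Lemma 7. We will also need a local description of functions of moderate norm.

**Lemma 9** *There are $\ell=ca/m\le r_0$ and $J\le Ca$ such that every $f$ with $\|f\|_H\le e^{C_0E}$ has the following properties.*

*(a) On each ball $B(x,\ell)$, $f$ is within $e^{-a}$ of its Taylor polynomial at $x$ of degree less than $J$.*

*(b) For $0\le\delta\le c\ell$,*
$$\sup_\Omega|f|\le m^Ce^{Ca\sqrt{\delta/\ell}}\big(1+\|f\|_{L^1((1-\delta)\Omega)}\big).$$

**Proof** The Taylor remainder is at most
$$\frac{\ell^J}{J!}\Big(\int|\xi|^{2J}S\Big)^{1/2}\|f\|_H\le(C\ell J^{1/\beta-1})^Je^{C_0E}.$$
For $\beta\le1$, take $J=\lceil a\rceil$ and $c$ small. For $\beta>1$, take $J=\lceil Cm\rceil$ with $C$ large. This proves (a).

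For (b), let $x\in\Omega$, let $P$ be the Taylor polynomial at $x$, and put $s=\ell/\operatorname{diam}\Omega$. The body $(1-s)x+(s-\delta)\Omega$ lies in $B(x,\ell)\cap(1-\delta)\Omega$ and contains the segment from $(1-s)x$ to $(1-\delta)x$. By Theorem A.1, the supremum of $|P|$ on this body is at most $CJ^{2d}$ times its average there. Extrapolating along the segment to $x$ costs a factor $e^{CJ\sqrt{\delta/s}}$. ■

## 4. Sampling at Random Points

Let $\mathcal B$ be the space of bounded real functions on $\mathbb R^d$ with spectrum in the closed unit ball. A Poisson process has arbitrarily large gaps, so it does not sample $\mathcal B$ uniformly well. The next lemma absorbs the gaps into a local random weight of small mean.

**Lemma 10** *Let $\varepsilon,\tau\in(0,1)$ and $\Gamma\ge1$. There are $\omega_0$ and a radial function $\eta\ge0$, with $\int\eta\le1+\varepsilon$ and $\eta(y)\le C_\varepsilon(1+|y|)^{-2d-2}$, such that the following holds for large $n$.*

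*Let $\Pi$ be a Poisson process on $\mathbb R^d$ with intensity $\omega(y)\in[\omega,\Gamma\omega]$, where $\omega\ge\omega_0$. Put*
$$\mathcal Sg(x)=\sum_{y\in\Pi}\eta(x-y)\,g(y)^2/\omega(y).$$
*There is a random field $V$ with $0\le V\le n^\tau$ and $\mathbb EV(x)\le\varepsilon$, where $V(x)$ depends only on $\Pi\cap B(x,n^\tau)$, such that with probability at least $1-n^{-6}$,*
$$g(x)^2\le(1+V(x))\,\mathcal Sg(x)\quad\text{and}\quad\mathcal S1(x)\le n\qquad\text{for all } g\in\mathcal B,\ |x|\le n^2 .$$
*If $\omega\ge\omega_0\log n$, one may take $V\equiv\varepsilon$.*

**Proof** *Step 1: polynomials.* For $u\in\mathbb Z^d$ and an integer $R\ge1$, put $I=I(u,R)=u+[-R,R]^d$ and
$$[g]_I^2=|I|^{-1}\sum_{y\in\Pi\cap I}g(y)^2/\omega(y).$$
Let $K$ be a large integer, fixed in Step 2. Call $I$ *good* if $[1]_I\le C_1$ and $\sup_I|P|\le C_1^{KR}[P]_I$ for all polynomials $P$ of degree at most $KR$. We claim that, for a suitable $C_1=C_1(d,\Gamma)$ and large $\omega_0$, the cube is good except with probability $e^{-c\omega R^d}$.

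Outside an event of such probability, the number $N$ of points in $I$ lies between $\omega|I|/2$ and $2\Gamma\omega|I|$. Given $N$, the points are i.i.d. with density at least $1/(\Gamma|I|)$. By Theorem A.1, each set $\{|P|\ge C^{-KR}\sup_I|P|\}$ has probability at least $1/(2\Gamma)$. These sets are defined by polynomials of degree $2KR$, a space of dimension at most $(2KR+1)^d$. For large $\omega_0$, Theorem A.3 shows that all of them contain at least $N/(4\Gamma)$ points, except with probability $e^{-cN}$. This proves the claim.

Let $R_u$ be the least $R$ for which $I(u,R)$ is good. Then
$$\mathbb P(R_u>R)\le e^{-c\omega R}. \tag{3}$$

*Step 2: a maximal function.* For $g\in\mathcal B$, put $g^*(x)=\sup_v|g(v)|(1+|v-x|)^{-d-2}$. Write $g=g*\phi$, where $\hat\phi$ is smooth, equals one near $B(0,1)$ and vanishes outside $B(0,2)$. The Paley–Wiener estimates for $\phi$ give
$$|g(x+\zeta)|\le Ce^{3|\zeta|}g^*(x),\qquad\zeta\in\mathbb C^d. \tag{4}$$
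By Cauchy's estimates on complex lines, the Taylor term of degree $j$ at $u$, evaluated at $u+v$, is at most $C(3e|v|/j)^jg^*(u)$. On $I(u,R)$, therefore, $g$ is within $C(C/K)^{KR}g^*(u)$ of a polynomial of degree $KR$. Fixing $K$ large, we obtain
$$|g(v)|\le C_1^{KR_u}[g]_{I(u,R_u)}+\tfrac12g^*(v),\qquad v\in I(u,1).$$

Multiply by $(1+|v-x|)^{-d-2}$ and take the supremum over $v$. Since $g^*(v)(1+|v-x|)^{-d-2}\le g^*(x)<\infty$, the last term can be absorbed on the left. For $y\in I(u,R)$ we also have $1+|y-x|\le(1+|u-x|)(1+\sqrt dR)$. Hence $g^*(x)\le Z(x)G_2(x)$, where
$$Z(x)=\sup_u\frac{e^{C_2R_u}}{1+|u-x|},\qquad G_2(x)^2=\sum_{y\in\Pi}\frac{g(y)^2}{\omega(y)(1+|y-x|)^{2d+2}} .$$
We take $C_2$ large enough that the term of the lattice point nearest to $x$ is at least one. Bounding $Z^{d+4}$ by a sum over $u$ and using (3) gives $\mathbb EZ(x)^4\le C$, uniformly in large $\omega$.

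*Step 3: the constant one.* Let $e_h$ be the uniform density on $B(0,h)$, $h\le1$, and put
$$w(x)=\sum_{y\in\Pi}\frac{e_h(x-y)}{\omega(y)},\qquad G_1(x)^2=\sum_{y\in\Pi}\frac{e_h(x-y)g(y)^2}{\omega(y)} .$$
By (4), $|\nabla g|\le Cg^*(x)$ on $B(x,1)$. Thus $w|g|\le\sqrt w\,G_1+Chw\,g^*$, and so
$$|g|\le\sqrt w\,G_1+(|1-w|+Chw)ZG_2 .$$
Set $\eta=e_h+\varepsilon_1(1+|\cdot|)^{-2d-2}$, with $\varepsilon_1$ chosen so that $\int\eta=1+\varepsilon$. Cauchy–Schwarz gives $g^2\le(1+V_0)\mathcal Sg$, where
$$V_0=|w-1|+\varepsilon_1^{-1}(|1-w|+Chw)^2Z^2 .$$
For fixed $h$, $\mathbb E(w-1)^4\to0$ uniformly in $x$ as $\omega\to\infty$. Choosing $h$ small and then $\omega_0$ large gives $\mathbb EV_0(x)\le\varepsilon$.

*Step 4: localization.* Put $T=n^{\tau/5}$. Define $V$ as $V_0$, but with the supremum in $Z$ restricted to $|u-x|\le T$ and $R_u\le T$, and truncate the result at $n^\tau$. Then $V\le V_0$, and $V$ has the stated locality.

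By (3), for large $\omega_0$ the following holds with probability at least $1-n^{-7}$: $e^{C_2R_u}\le T$ for $|u|\le2n^2$, and $e^{C_2R_u}\le|u|/2$ for all other $u$. On this event, and for $|x|\le n^2$, the omitted terms of $Z$ are at most one, and $Z\le T$. Also, $I(u,1)$ contains at most $C\omega R_u^d$ points, so $w\le\mathcal S1\le C_\varepsilon\log^dn$. Hence $V=V_0$ for $|x|\le n^2$.

If $\omega\ge\omega_0\log n$, we may further require $R_u=1$ for $|u|\le2n^2$, and $|w-1|\le h$ for $|x|\le n^2$. The latter follows from Chernoff bounds for slightly larger and smaller balls centered on a net. Then $Z\le e^{C_2}$ and $V_0\le\varepsilon$, provided $h$ was chosen small enough. ■

To apply the lemma, we keep the first $N$ points of the i.i.d. sequence, where $N$ is an independent Poisson variable with mean $(1-\varepsilon)n$. This *Poissonized sample* has intensity $(1-\varepsilon)np$. It is contained in $\{X_1,\dots,X_n\}$ except with probability $e^{-c_\varepsilon n}$. We always take $\Gamma=\max p/\min p$.

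## 5. Estimates I: Fast Spectral Decay

In this section $\beta\ge1/2$. We first verify the hypothesis of Theorem 1(b) for a slightly shrunken domain.

### 5.1 The Boundary Layer

**Lemma 11** *Given $\varepsilon$ and $\tau$, there are positive constants $c_1,c_2\le\varepsilon$, $B$ and $c_\varepsilon$ with the following property. Let $n^{1/4}\le m^d\le c_\varepsilon n$, and put*
$$r=c_1/m,\qquad\delta=B\ell\,(m^d/n)^2+c_2/a,\qquad z=1-\delta .$$
*With probability at least $1-n^{-3}$, the hypothesis of Theorem 1(b) holds for $\nu=\mu^z$, $\nu'=\mu_n$ and $\Theta=Cn^\tau$. One may take $\Theta=1+C\varepsilon$ if $m^d\le n^{1-(d+3)\tau}$, or if $\beta=1/2$ and $m^d\le c_\varepsilon n/\log n$.*

**Proof** We choose constants in the order $c_2,c_1,K,B,c_\varepsilon$, where $K$ is a new large constant. Since $a^2\ge m$, the choices of $c_2$ and $c_\varepsilon$ make $\delta/\ell$ as small as we wish. Put
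$$L=Ka\sqrt{\delta/\ell},$$
which is at least a constant multiple of $\sqrt m$. Normalize $f$ by $\|A_rf\|_{\mu^z}=1$, so that Lemma 9 applies, and put $N_f=1+\sup_\Omega|f|$.

*Step 1: local coordinates.* Fix $x_0$ in an $\varepsilon r$-net of $z\Omega$. Its distance from $\partial\Omega$ is at least $r_0\delta$. There is a ball of radius $\ell/2$ in $\Omega$ that contains $B(x_0,r_0\delta)$: take either the ball centered at $x_0$ or the inner tangent ball at the nearest boundary point. Let the first coordinate axis point along the radius through $x_0$, and put
$$D=\frac\theta L\operatorname{diag}\big(\delta,\sqrt{\ell\delta},\dots,\sqrt{\ell\delta}\big).$$
For a small constant $\theta$, the ellipsoid $x_0+D\,B(0,L)$ lies in this ball. Note that $\|D\|=c/(Km)$ and $\det D=\|D\|^d\sqrt{\delta/\ell}$.

Let $P$ be the Taylor polynomial of $f$ at $x_0$ from Lemma 9. By Theorem A.2, for $y\in\mathbb C^d$ and $K$ large,
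$$|P(x_0+Dy)|\le N_f\exp\Big(Ca\sqrt{\delta/\ell}\,\big(\sqrt{|y|/L}+|y|/L\big)\Big)\le N_f\,e^{(L+|y|)/100}.$$

*Step 2: reduction to $\mathcal B$.* Let $\chi$ be the convolution of $1_{B(0,L/2)}$ with the Gaussian density of covariance $L\mathbf I$. For real $u,v$,
$$|\chi(u+\mathrm iv)|\le CL^{d/2}\exp\frac{|v|^2-(|u|-L/2)_+^2}{2L}.$$
Put $g_0(y)=P(x_0+Dy)\chi(y)$. Shifting the Fourier integral by an imaginary vector of length $L$ gives $|\hat g_0(\xi)|\le N_fe^{0.6L-L|\xi|}$. Removing the frequencies $|\xi|>1$ therefore yields $g\in\mathcal B$ with $|g-g_0|\le N_fe^{-L/3}$.

On $\mathbb R^d$ we have $0\le\chi\le1$, and $\chi\ge1-\varepsilon$ on $B(0,L/4)$. Set $e_f=N_fe^{-L/10}+e^{-a}$. Then
$$\begin{aligned}
|g(y)|&\ge(1-\varepsilon)|f(x_0+Dy)|-e_f&&\text{for }|y|\le L/4,\\
|g(y)|&\le|f(x_0+Dy)|+e_f&&\text{for }|y|\le L,\\
|g(y)|&\le2e_f&&\text{for }|y|>L.
\end{aligned}\tag{5}$$

*Step 3: averaging the weight.* Map the Poissonized sample in the ellipsoid to $B(0,L)$. Add independent auxiliary points outside $B(0,L)$, with intensity in the same range. The minimal intensity $\omega$ is of order $K^{-d}nm^{-d}\sqrt{\delta/\ell}\ge K^{-d}\sqrt B$, so Lemma 10 applies when $B$ is large.

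Let $U=D^{-1}B(0,(1+\varepsilon)r)$. Since $\delta\ge c_2/m$, we have $U\subset B(0,L/4)$ for small $c_1$. Let $\bar V$ be the average of $V$ over $U$, so that $\bar V\le n^\tau$. We claim that $\bar V\le2\varepsilon$, except with probability $n^{-6}$, in the two special cases of the lemma.

If $\omega\ge\omega_0\log n$, take $V\equiv\varepsilon$. This covers the second case, because there $\delta/\ell$ is bounded below. Otherwise we are in the first case. Since $\omega|U|$ is of order $nr^d$, we then have $|U|\ge n^{(d+5/2)\tau}$.

A product of $2N$ centered values of $V$ has mean zero unless each of the $2N$ points is within $2n^\tau$ of another. In that event, the graph of close pairs contains a forest with $N$ edges. Hence
$$\mathbb E(\bar V-\mathbb E\bar V)^{2N}\le C_Nn^{2N\tau}\big(n^{d\tau}/|U|\big)^N\le C_Nn^{-N\tau/2}.$$
Taking $N$ large proves the claim. By a union bound, the conclusions hold at all $O_\varepsilon(n)$ points of the net. Let $\Theta_0$ be the resulting bound for $1+\bar V$.

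*Step 4: integration.* By Lemma 10 and Cauchy–Schwarz,
$$\Big(\frac1{|U|}\int_U|g|\Big)^2\le\frac{\Theta_0}{|U|}\int_U\mathcal Sg .$$
If $|x-x_0|\le\varepsilon r$, then $B(x,r)\subset x_0+DU\subset B(x,(1+2\varepsilon)r)$. Using (5), Minkowski's inequality and $\mathcal S1\le n$, we obtain for all $x\in z\Omega$
$$A_r|f|(x)\le(1+C\varepsilon)\Big(\Theta_0\int\mathcal K(x-v)\frac{f(v)^2}{p(v)}\,d\mu_n(v)\Big)^{1/2}+Cn\,e_f,$$
where
$$\mathcal K(v)=\frac1{|B(0,r)|}\int\eta(y)\,1\{|v|\le(1+2\varepsilon)r+\|D\||y|\}\,dy .$$

For large $K$ the ratio $\|D\|/r$ is small. As $\eta$ has a finite $d$th moment, $\int\mathcal K\le1+C\varepsilon$. The mass of $\mathcal K$ outside any fixed ball tends to zero, and $p$ is uniformly continuous. Hence $\int\mathcal K(x-v)\,d\mu^z(x)\le(1+C\varepsilon)p(v)$, and
$$\big\|A_r|f|\big\|_{\mu^z}\le(1+C\varepsilon)\sqrt{\Theta_0}\,\|f\|_{\mu_n}+Cn\,e_f. \tag{6}$$

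The left side of (6) is at least one. Since $r\le r_0\delta$, it is also at least $c\|f\|_{L^1((1-2\delta)\Omega)}$. By Lemma 9(b), for large $K$, $N_f$ is at most $e^{L/50}$ times the left side. The term $Cne_f$ can therefore be absorbed. ■

### 5.2 The Final Result

**Proof (of Theorem 2)** If $\beta>1/2$, choose $\tau$ so small that $i>n^{1-(d+3)\tau}$ implies $\gamma_i\ge n^c$. For such $i$, polynomial factors in $n$ are absorbed by $e^{\gamma_i}$. If $\beta=1/2$, take $\tau=1/2$. Given $i$, put $m^d=\max(i,n^{1/4})$ and use the parameters of Lemma 11.

Lemmas 7 and 11 and both parts of Theorem 1 give
$$\Theta\,l_i\ge(1-C\varepsilon)\lambda_i(\mu^z)\ge(1-C\varepsilon)e^{-Ca\delta}\lambda_i .$$
Since $a\delta\le C_\varepsilon\gamma_i+2\varepsilon$, this is the required lower bound on $l_i$.

For the upper bound, we may assume $l_i\ge\lambda_i$, so that Theorem 1 applies to $\nu=\mu_n$. Put $z'=1+r/r_0$. By Jensen's inequality,
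$$\|A_rf\|_{\mu_n}^2\le\int f(x)^2\,\frac{\mu_n(B(x,r))}{|B(0,r)|}\,dx\le\Theta'\|f\|_{\mu^{z'}}^2 .$$
Here $\Theta'=C_\varepsilon n$ always works. If $m^d\le c_\varepsilon n/\log n$, Chernoff bounds on an $\varepsilon r$-net allow $\Theta'=1+C\varepsilon$, except with probability $n^{-3}$. Theorem 1 gives $(1-C\varepsilon)l_i\le\Theta'e^{Car}\lambda_i$, and $ar\le\varepsilon$. A union bound over $i$ completes the proof. ■

## 6. Estimates II: Slow Spectral Decay or No Boundary

When $i$ is proportional to $n$, a ball of radius $1/m$ contains too few points for the averaging above. We use instead that eigenfunctions with comparable eigenvalues have their frequencies in a thin shell, and are therefore spread out in space.

In this section $m=c_\varepsilon n^{1/d}$ and $a=m^\beta$. Fix $0<u\le\beta/(2\beta+2)$ and put $\Delta=m^{1-u}$.

### 6.1 Delocalization

**Lemma 12** *Let $\nu$ be a probability measure with a density $\rho\le C$ whose spectrum lies in $B(0,\Delta)$. Let $t\ge e^{-Ca}$ and $\alpha_j^2=\min(\lambda_j(\nu)/t,\ t/\lambda_j(\nu))$. Then, on $\mathbb R^d$ or on the torus,*
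$$\sup_x\ \rho(x)^2\sum_j\alpha_j^2\psi_j(x)^2\le Cm^{d-u}.$$

**Proof** Let $h=\sum v_j\alpha_j\psi_j$ be a finite sum with $\sum v_j^2=1$, and let $G$ be the Fourier transform of $\rho h$. It suffices to show $\int|G|\le Cm^{(d-u)/2}$. The definition of $\alpha_j$ gives
$$\int|G|^2\le C,\qquad\int S|G|^2\le t,\qquad\|h\|_H^2\le1/t .$$
Put $s_t=\inf\{s:S(s)\le t\}$, so that $s_t\le Cm$. By (1), $|Q(s)+\log t|\ge c\Delta^{\beta+1}/m\ge cm^{\beta/2}$ whenever $|s-s_t|\ge\Delta$. Moreover, $Q(s)+\log t\ge cs^\beta$ for $s\ge C'm$. We split $\int|G|$ into three parts.

On $|\xi|<s_t-\Delta$, Cauchy–Schwarz gives the bound $(\int_{|\xi|<s_t-\Delta}t/S)^{1/2}=o(1)$.

On $|\xi|>s_t+2\Delta$, only frequencies of $h$ beyond $s_t+\Delta$ contribute. This part is at most $C\|\hat\rho\|_1(\int_{|\xi|>s_t+\Delta}S/t)^{1/2}=o(1)$, because $\|\hat\rho\|_1\le C\Delta^d$.

The remaining shell has volume at most $Cm^{d-u}$, and Cauchy–Schwarz gives the claim. On the torus, replace the integrals by sums. ■

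### 6.2 The Final Result

**Proof (of Theorem 3)** We first treat a convex body with $\beta<1/2$. Let $i\le m^d$.

*Step 1: smooth reference measures.* Decrease $u$ so that $(1/2-u)(1-u)>\beta$, and put $\delta=m^{-1/2}$. Let $\phi_\Delta=\Delta^d\phi(\Delta\,\cdot)$, with $\phi$ from Theorem A.5. The mass of $\phi_\Delta$ outside $B(0,r_0\delta)$ is at most $\exp(-m^{\beta'})$ for some $\beta'>\beta$. We call quantities of this size *negligible*. They remain negligible after multiplication by $e^{Ca}$.

Put $\nu_+=\mu^{1+\delta}*\phi_\Delta$ and $\nu_-=\mu^{1-3\delta}*\phi_\Delta$. For both relevant values of $z$, the measure $\mu^z*\phi_\Delta$ dominates $(1-\varepsilon)\mu^{z-\delta}$. It is dominated by $(1+\varepsilon)\mu^{z+\delta}$ plus a measure of negligible mass. Since $a\delta\to0$, Theorem 1(a), Lemma 7 and Weyl's inequality give
$$\lambda_i(\nu_-)\ge(1-C\varepsilon)\lambda_i,\qquad e^{-Ca}\le\lambda_i(\nu_+)\le(1+C\varepsilon)\lambda_i .$$
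On $\Omega$, their densities satisfy $\rho_+\ge(1-\varepsilon)p$ and $\rho_-\le(1+\varepsilon)p$.

*Step 2: the upper bound.* Take $\nu=\nu_+$, $t=\lambda_i(\nu)$ and $\mathbf v(x)=(\alpha_j\psi_j(x))_{j\ge i}$. By the min–max principle,
$$l_i\le t\,\Big\|\int\mathbf v\mathbf v^\top d\mu_n\Big\| .$$
The mean of this operator has norm at most $1+C\varepsilon$. By Lemma 12, its trace is at most $n$, and each of its $n$ independent summands has norm at most $n^{-c}$. Theorem A.4 gives $l_i\le(1+C\varepsilon)t$, except with probability $n^{-3}$.

*Step 3: a weighted sampling inequality.* Now take $\nu=\nu_-$, $\rho=\rho_-$, $t=\lambda_i(\nu)$ and $\Omega_1=(1-2\delta)\Omega$. Let $f\in\operatorname{span}(\psi_1,\dots,\psi_i)$ with $\|f\|_\nu=1$. Then $\sup|f|\le C\|f\|_H\le e^{Ca}$. Removing the frequencies beyond $Cm$ yields $f_1$ with $|f-f_1|\le e^{-a}$.

Put $g=\chi f_1$, where $\chi=1_{(1-\delta)\Omega}*\phi_\Delta$. This function has spectrum in $B(0,M)$ with $M=C'm$. It satisfies $|g|\le|f|+e^{-a}$ everywhere, is within $2e^{-a}$ of $f$ on $\Omega_1$, and is negligible outside $\Omega$.

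Complete the Poissonized sample by auxiliary points outside $\Omega$, and rescale space by $M$. For small $c_\varepsilon$, Lemma 10 applies with $\tau=u/(2d(d+1))$. We write $V(x)$ for its weight in the original coordinates. Multiplying its inequality by $p/(1+V)$ and integrating gives
$$\int_{\Omega_1}\frac{f^2p}{1+V}\,dx\le(1+C\varepsilon)\|f\|_{\mu_n}^2+n^{-2}.$$

Put $W=1+\varepsilon+(\rho/p)V$ on $\Omega_1$ and $W=1$ elsewhere. On $\Omega_1$ we have $\rho/W\le p/(1+V)$. The integral of $f^2\,d\nu$ outside $\Omega_1$ is negligible. Since $\int f^2W^{-1}d\nu\ge cn^{-\tau}$, the additive errors can be absorbed, and
$$\int f^2W^{-1}d\nu\le(1+C\varepsilon)\|f\|_{\mu_n}^2. \tag{7}$$

*Step 4: removing the weight.* Let $\mathbf v=(\alpha_j\psi_j)_{j\le i}$ and
$$\mathbf Y=\int_{\Omega_1}V\rho^2\,\mathbf v\mathbf v^\top dx .$$
Then $\|\mathbb E\mathbf Y\|\le C\varepsilon$. Partition space into cubes of side $3n^\tau/M$, and color them with $2^d$ colors according to the parities of their coordinates. Cubes of one color contribute independently to $\mathbf Y$. By Lemma 12, each contribution has norm at most $Cn^{(d+1)\tau}m^{-u}\le n^{-c}$. Theorem A.4, applied to each color, gives $\|\mathbf Y\|\le C\varepsilon$, except with probability $n^{-3}$.

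For $f=\sum_{j\le i}c_j\psi_j$, put $h=\sum_{j\le i}c_j\alpha_j^2\psi_j$. Then
$$\int fh\,d\nu=\sum c_j^2\alpha_j^2=t\|f\|_H^2,\qquad\int h^2W\,d\nu\le(1+\varepsilon+C\|\mathbf Y\|)\sum c_j^2\alpha_j^2 .$$
Cauchy–Schwarz and (7) give $t\|f\|_H^2\le(1+C\varepsilon)\|f\|_{\mu_n}^2$. Hence $l_i\ge(1-C\varepsilon)t$. A union bound over $i$ finishes the case $\beta<1/2$.

*Step 5: the periodic setting.* Take $\rho_\pm=p*\phi_\Delta$, which converges uniformly to $p$. No dilation is needed, so $\beta$ is unrestricted. Steps 2 and 4 are unchanged, with $\Omega_1$ the whole torus.

In Step 3, $f_1$ is now a trigonometric polynomial with bounded $L^2$ norm, so $|f_1|\le Cm^{d/2}$. Divide the torus into $2^d$ cubes of side $\pi$. For each, lift the Poissonized sample to the concentric cube of side $2\pi$ and add auxiliary points outside it. Let $\chi$ be the convolution of $\phi_\Delta$ with the indicator of the concentric cube of side $3\pi/2$. All cutoff errors are smaller than any power of $n$. Lemma 10 then gives the same pointwise inequality on each small cube, and integration yields (7). ■

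## 7. Asymptotic Rates

In this section $m=i^{1/d}$ and $t=e^{-c_0E}$. We first construct functions that concentrate at the boundary.

**Lemma 13** *Let $\Omega'\subset\Omega$ be a convex body. Choose orthonormal coordinates with origin on $\partial\Omega'$ and $\Omega'\subset\{x_1\ge0\}$. There is $f\in H$ with $t\|f\|_H^2\le m^{-d-2}$ such that*
$$|f(x)|\le C\min\Big(1,\frac1{amx_1}\Big)\prod_{l\ge2}\min\Big(1,\frac1{m|x_l|}\Big)\quad\text{on }\Omega',$$
*and $f\ge c$ on the box $0\le x_1\le c/(am)$, $|x_l|\le c/m$ $(l\ge2)$.*

**Proof** For $\beta\le1$, let $\operatorname{sinc}s=\sin(s)/s$ and take
$$f(x)=\operatorname{sinc}^2\Big(\theta\sqrt{m^2x_1^2+amx_1}\Big)\prod_{l\ge2}\operatorname{sinc}(\theta mx_l).$$
The pointwise bounds are immediate. The function is entire of exponential type $C\theta m$, and its $L^2(\mathbb R^d)$ norm is at most $C_\theta e^{\theta a}$. By the Paley–Wiener theorem, $\|f\|_H^2\le C_\theta\exp(2\theta a+C\theta^\beta a)$. Choose $\theta$ small.

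For $\beta>1$, put $J=\lfloor\theta m\rfloor$ and $T=(1+\operatorname{diam}\Omega)^2$. Define a polynomial $R$ of degree $J-1$ by
$$R(T\sin^2s)=\Big(\frac{\sin Js}{J\sin s}\Big)^2 .$$
On $[0,T]$ we have $0\le R(v)\le\min(1,T/(J^2v))$, and $R(v)\ge1/2$ for $v\le c/J^2$. The coefficients of $R$ are at most $C^J$ in modulus. Take $f=\phi(x)R(x_1)\prod_{l\ge2}R(x_l^2)$, with $\phi$ from Theorem A.5 for $u=1/2$. Its spectrum lies in the unit ball, so $\|f\|_H\le C\|f\|_{L^2}\le e^{CJ\log J}$. Again choose $\theta$ small. ■

**Proof (of Theorem 4)** We may assume $i\ge\sqrt n$, since otherwise the right side is negative for large $n$. Put
$$\Phi(\nu)=\sum_j\log(1+\lambda_j(\nu)/t).$$
By Lemma 7,
$$\Phi(\mu)-\Phi(\mu_n)\le1+\sum_{j\le i}\log_+(\lambda_j/l_j). \tag{8}$$
Let $0\le w\le1$ be a fixed function, and let $e_j$ denote the elementary symmetric functions. Expanding the determinant in principal minors and using Fredholm's formula gives
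$$\mathbb E\,e^{\Phi(w\mu_n)}=\sum_{j\le n}\frac{n(n-1)\cdots(n-j+1)}{n^j}\,e_j\big(\lambda(w\mu)/t\big)\le e^{\Phi(w\mu)}. \tag{9}$$

*The term $i/n$.* For $w=1$, the sum in (9) is at most $e^{\Phi(\mu)}\,\mathbb Ee^{-N(N-1)/2n}$. Here $N$ is a sum of independent Bernoulli variables with means $\lambda_j/(\lambda_j+t)$. By Lemma 7, at least $ci$ of these means are at least $1/2$, so the last expectation is at most $2e^{-ci^2/n}$. Markov's inequality gives
$$\Phi(\mu)-\Phi(\mu_n)\ge ci^2/n-C\log n, \tag{10}$$
except with probability $n^{-3}$. This argument also applies on the torus.

*The term $\gamma_i$.* We may assume $\gamma_i\ge\varepsilon$, so that $ai/n=\sqrt{m\gamma_i}\ge\sqrt{\varepsilon m}$. Put $\delta=\ell(c_3i/n)^2$, with $c_3$ a small constant. Let $\nu_s$ be the restriction of $\mu$ to $(1-s)\Omega$, and define
$$\mathcal N_\nu(x)=\sup_{f\ne0}\frac{f(x)^2}{\|f\|_\nu^2+t\|f\|_H^2}.$$
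This is the derivative of $\Phi$ at $\nu$ in the direction of a point mass at $x$. By concavity of the log-determinant,
$$\int\mathcal N_{\nu+\nu'}\,d\nu'\le\Phi(\nu+\nu')-\Phi(\nu)\le\int\mathcal N_\nu\,d\nu'. \tag{11}$$

By Lemma 13, $\mathcal N_{\nu_s}\ge cam^d$ at all points of $(1-s)\Omega$ within distance $c/(am)$ of its boundary. Remove the layer $\Omega\setminus(1-\delta)\Omega$ in slices thinner than this. The left inequality in (11) gives
$$\Phi(\mu)-\Phi(\nu_\delta)\ge c\,ai\delta .$$

By Lemma 9(b), $\mathcal N_{\nu_\delta}\le e^L$ on $\Omega$, where $L=Cc_3ai/n$. Let $w=e^{-L}$ on the layer and $w=1$ elsewhere. The right inequality in (11) gives $\Phi(w\mu)\le\Phi(\nu_\delta)+1$. By (9), $\Phi(w\mu_n)\le\Phi(w\mu)+3\log n$, except with probability $n^{-3}$.

Since $n\delta\ge cc_3^2\sqrt{\varepsilon m}$, the layer contains at most $Cn\delta$ sample points, except with probability $n^{-3}$. Restoring the weight of one point multiplies each principal minor by at most $e^L$. Therefore
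$$\Phi(\mu)-\Phi(\mu_n)\ge c\,ai\delta-Cn\delta L-C\log n\ge(c-Cc_3)\,ai\delta-C\log n .$$
For small $c_3$, this is at least $c'i\gamma_i$. Together with (8), (10) and a union bound over $i$, this proves the theorem. ■

**Proof (of Proposition 6)** Take $f$ from Lemma 13 with $\Omega'=\Omega$. By the inner ball condition and $a\le m$, a fixed fraction of the box lies in $\Omega$. Thus $\|f\|_\mu^2\ge c/(am^d)$, and $\lambda_{i+1}\|f\|_H^2\le t\|f\|_H^2=o(\|f\|_\mu^2)$.

Enlarge the box by a factor $R\to\infty$, so slowly that $nR^d/(am^d)\to0$. With probability tending to one, the enlarged box contains no sample point. Its complement carries at most a fraction $C/R$ of $\|f\|_\mu^2$. Markov's inequality gives $\|f\|_{\mu_n}^2=o_P(\|f\|_\mu^2)$.

Let $f'$ be the projection of $f$ onto the first $i$ eigenfunctions. Then $\mathbb E\|f-f'\|_{\mu_n}^2=\|f-f'\|_\mu^2\le\lambda_{i+1}\|f\|_H^2$. Hence $\|f'\|_{\mu_n}^2=o_P(\|f'\|_\mu^2)$, which gives the claim about $\mathbf C_n^i$. ■

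## 8. Examples

### 8.1 Analytic Kernels

The kernels $(1+|x-y|^2)^{-\alpha}$, $\alpha>0$, include the Cauchy, inverse multiquadric and rational quadratic kernels. Their spectral density is a multiple of $s^vK_v(s)$, where $v=\alpha-d/2$ and $K_v$ is the modified Bessel function. Thus $Q'=K_{v-1}/K_v$, and (1) holds with $\beta=1$. The Gaussian kernel has $\beta=2$. For all of these kernels, the threshold is $n^{2/3}$ on an interval and $n^{4/5}$ on a disc.

On a circle, the periodized Cauchy kernel has threshold $n$. Yet $\log(1/\lambda_i)$ is of order $i$ both on the circle and on the interval. The order of eigenvalue decay therefore does not determine the threshold.

### 8.2 Kernels Across the Transition

The density $S(s)=\exp(-s^\beta)$ satisfies (1) for every $\beta>0$. For $\beta\le2$ it gives the heat kernel of a fractional Laplacian. On an interval, the thresholds for $\beta=1/4$, $3/4$ and $1$ are $n$, $n^{4/5}$ and $n^{2/3}$. By Proposition 6, near-orthonormality of the sampled eigenfunctions already fails beyond $n^{4/5}$, $n^{4/7}$ and $n^{1/2}$, respectively.

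## 9. Related Work

Koltchinskii and Giné (2000) established convergence of the spectrum and central limit theorems at fixed indices. Braun (2006) introduced scaling bounds for single eigenvalues in terms of $\|\mathbf C_n^r\|$ and a truncation error. Araya Valdivia (2018) sharpened that approach. Ostrovskii and Rudi (2019) and Barzilai and Shamir (2024) derive relative bounds from comparisons of empirical and population covariances, with or without regularization. Proposition 6 shows where such comparisons stop for the kernel matrices studied here.

The closest recent work is that of Stankewitz and Wahl (2026), who assume a pointwise Weyl law for the eigenfunctions. For the heat kernel on the sphere, they treat the first $cn/\log n$ eigenvalues. They also obtain explicit rates and eigenvector bounds, which we do not. Belkin (2018) bounds $l_i$ and $\lambda_i$ separately by approximation theory, which does not control their ratio. Estimates like Lemma 7 go back to Widom (1964).

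The boundary effect has a classical counterpart for equispaced points. On the $n$-point midpoint grid of $[-1,1]$, the squared norm of the monic orthogonal polynomial of degree $i$ differs from the Legendre value by the factor $\prod_{j\le i}(1-j^2/n^2)$. This already shows the scale $n^{2/3}$. The growth estimate of Coppersmith and Rivlin (1992) and the saturated regions of discrete orthogonal polynomials (Baik et al., 2007) motivated our choice of boundary layer.

Several tools are adapted from analysis. Lemma 8 uses a restricted-range argument in the style of Mhaskar and Saff (1984). The maximal function in Lemma 10 is due to Peetre (1975), and the use of Remez-type inequalities for band-limited functions follows Kovrijkine (2001). Bass and Gröchenig (2010) showed that a homogeneous Poisson process is almost surely not a stable sampling set, which is why Lemma 10 needs a random weight.

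## 10. Conclusion and Outlook

Smooth radial kernels admit fully relative eigenvalue bounds over a range much larger than norm comparisons allow. Below $\beta=1/2$, and on the torus, every $o(n)$ leading eigenvalues are accurate. Above $\beta=1/2$, a boundary reduces this range by a power of $n$.

Three questions remain. (i) At $\beta=1/2$, our bounds leave a logarithmic gap. (ii) Theorem 4 bounds an average over $j\le i$. We have not identified a limit of $l_i/\lambda_i$ at the critical scale. (iii) Our constants are not explicit, and the dimension and kernel width are fixed. Domains with corners and data on curved manifolds would require further work.

## Appendix A. Supplementary Results

### A.1 Polynomial Inequalities

Let $T_J$ be the Chebyshev polynomial of degree $J$. For $s\ge0$, $T_J(1+s)\le\min\big(e^{J\sqrt{2s}},(2+2s)^J\big)$.

**Theorem A.1 (Chebyshev; Brudnyi and Ganzburg, 1973)** *Let $P$ be a polynomial of degree at most $J$. In one variable, $|P(x)|\le T_J(|x|)\sup_{[-1,1]}|P|$ for real $|x|\ge1$. If $G$ is a measurable subset of a convex body $\mathcal C\subset\mathbb R^d$ and $|G|\ge(1-\theta)|\mathcal C|$ with $\theta<1$, then*
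$$\sup_{\mathcal C}|P|\le T_J\Big(\frac{1+\theta^{1/d}}{1-\theta^{1/d}}\Big)\sup_G|P| .$$

Taking $\theta=1/2$ shows that $|P|\ge C^{-J}\sup_{\mathcal C}|P|$ on at least half of $\mathcal C$. Taking $\theta=(2J)^{-2d}$ shows that $\sup_{\mathcal C}|P|$ is at most $CJ^{2d}$ times the average of $|P|$ over $\mathcal C$.

**Theorem A.2 (Lundin, 1985)** *If $P$ has degree at most $J$ and $|P|\le1$ on the real unit ball, then for $\zeta\in\mathbb C^d$,*
$$|P(\zeta)|\le\exp\Big(\frac J2\operatorname{arcosh}\big(|\zeta|^2+|\zeta\cdot\zeta-1|\big)\Big).$$

For $\zeta=(s,0,\dots,0)+v$ with $0\le s\le1$, the argument of arcosh is at most $1+C(|v_1|+|v|^2)$. Hence $|P(\zeta)|\le\exp(CJ(\sqrt{|v_1|}+|v|))$.

### A.2 Concentration

**Theorem A.3 (Vapnik–Chervonenkis; Devroye et al., 1996, Chapters 12–13)** *Consider the sets $\{P\ge0\}$, where $P$ ranges over a real function space of dimension at most $v$. For $N\ge v$ i.i.d. points, the empirical and true probabilities of all these sets differ by at most $s$, except with probability $8(eN/v)^ve^{-Ns^2/32}$.*

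**Theorem A.4 (Matrix Chernoff)** *Let $\mathbf Y$ be a finite sum of independent positive semidefinite operators of norm at most $R$, with trace-class mean $\mathbf M$. For $0<\varepsilon\le1$ and $\varepsilon s\ge R$,*
$$\mathbb P\big(\|\mathbf Y\|>(1+\varepsilon)\|\mathbf M\|+s\big)\le4R^{-1}\operatorname{tr}(\mathbf M)\,e^{-\varepsilon s/R}.$$

This follows from the bound $\mathbb E\operatorname{tr}e^{\theta\mathbf Y}\le\operatorname{tr}\exp(R^{-1}(e^{\theta R}-1)\mathbf M)$ (Tropp, 2015, Chapters 5 and 7). Apply Markov's inequality to $\operatorname{tr}(e^{\theta\mathbf Y}-\mathbf I)$ with $\theta=\varepsilon/R$, and pass to the limit over finite-dimensional compressions.

### A.3 Band-Limited Windows

**Theorem A.5 (Ingham, 1934)** *For $0<u<1$, there is a probability density $\phi$ on $\mathbb R^d$ with spectrum in the unit ball, $\phi(0)>0$, and $\phi(x)\le C\exp(-|x|^{1-u})$.*

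One may take a multiple of $\prod_{l\le d}\prod_{j\ge1}\operatorname{sinc}^2(cj^{-1-u/2}x_l)$.

## References

E. Araya Valdivia. Relative concentration bounds for the spectrum of kernel matrices. arXiv:1812.02108, 2018.

J. Baik, T. Kriecherbauer, K. T.-R. McLaughlin, and P. D. Miller. *Discrete Orthogonal Polynomials*. Princeton University Press, 2007.

D. Barzilai and O. Shamir. Simple relative deviation bounds for covariance and Gram matrices. arXiv:2410.05754, 2024.

R. F. Bass and K. Gröchenig. Random sampling of bandlimited functions. *Israel Journal of Mathematics*, 177, 2010.

M. Belkin. Approximation beats concentration? An approximation view on inference with smooth radial kernels. In *COLT*, 2018.

M. L. Braun. Accurate error bounds for the eigenvalues of the kernel matrix. *Journal of Machine Learning Research*, 7:2303–2328, 2006.

Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7, 1973.

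D. Coppersmith and T. J. Rivlin. The growth of polynomials bounded at equally spaced points. *SIAM Journal on Mathematical Analysis*, 23, 1992.

L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

A. E. Ingham. A note on Fourier transforms. *Journal of the London Mathematical Society*, 9, 1934.

V. Koltchinskii and E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli*, 6:113–167, 2000.

O. Kovrijkine. Some results related to the Logvinenko–Sereda theorem. *Proceedings of the American Mathematical Society*, 129, 2001.

M. Lundin. The extremal PSH for the complement of convex, symmetric subsets of $\mathbb R^N$. *Michigan Mathematical Journal*, 32, 1985.

H. N. Mhaskar and E. B. Saff. Extremal problems for polynomials with exponential weights. *Transactions of the American Mathematical Society*, 285, 1984.

D. M. Ostrovskii and A. Rudi. Affine invariant covariance estimation for heavy-tailed distributions. In *COLT*, 2019.

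J. Peetre. On spaces of Triebel–Lizorkin type. *Arkiv för Matematik*, 13, 1975.

B. Stankewitz and M. Wahl. Higher-order spectral perturbation expansions II: Kernel matrices and manifold learning. arXiv:2606.16373, 2026.

J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8, 2015.

H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations II. *Archive for Rational Mechanics and Analysis*, 17, 1964.
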